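# A SHORT CONVERGENCE PROOF FOR THE NONMONOTONE INEXACT NEWTON ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the global convergence theorem for the nonmonotone inexact Newton algorithm of Xiao and Chu. The system is assumed continuously differentiable, and the trial steps bounded above and away from zero. The proof follows the iteration forward from a limit point for one memory length. It shows, without compactness of a level set, that every limit point is stationary for the squared residual and is not a local maximum. The whole sequence converges if the level set is compact and contains finitely many stationary points. A first-order calculation gives the quadratic rate at a root where the Jacobian is nonsingular and locally Lipschitz, provided that unit trial steps are used and the inner residual test is eventually met.

## 1. Introduction

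The equations used to locate Hopf bifurcation points can make Newton's method very sensitive to its starting value. This led Xiao and Chu [12] to their nonmonotone inexact Newton algorithm (NINA), which combines GMRES [11] with a relaxed form of the line search of Grippo, Lampariello and Lucidi [6]. It applies to a general system

$$K(x)=0,\qquad x\in\mathbb R^n, \tag{1}$$

where we take $K:\mathbb R^n\to\mathbb R^n$ to be continuously differentiable. Progress is measured by $f=\frac12\|K\|^2$, and a new value of $f$ is compared with the largest of several recent values.

The main result of [12] is the global convergence theorem, Theorem 3.1 there, whose proof is referred to [6]. That proof selects the indices $l(k)$ at which the recent maxima are attained. It then establishes two limits, one for the steps and one for the values at the indices $l(k)-j$, by a joint induction on $j$ using uniform continuity. These limits are transferred to the whole sequence, and only then is stationarity considered. The role of uniform continuity is discussed in [8]. The backward induction is still used in recent work on nonsmooth problems, for example in [9, Lemma 3.7] and in [7, Proposition 4.1]. The latter avoids bounded level sets by means of a locally Lipschitz gradient.

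Two other arguments are closer to ours. Dai [3] uses maxima over blocks of iterations, with a Lipschitz gradient to compare the gradients within a block. Birgin, Martínez and Raydan [2], for projected gradient methods, first prove stationarity along a subsequence with one selected index in each block. They then carry it to the remaining indices, because steps vanish near a stationary point.

We use this last fact too, but we select no indices and have nothing to transfer. Let $L$ be the limit of the recent maxima. In the limit, an iteration leaves a stationary point fixed and sends any other point strictly below the level $L$. A nonstationary limit point would therefore be followed by a whole memory length of values below $L$, which is impossible. The only analysis needed is the textbook argument for one monotone Armijo step [1, Proposition 1.2.1]. Taking limits of consecutive iterates is in the spirit of Zangwill [13].

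Section 2 describes the algorithm. Section 3 proves the global theorem and then the local results, Theorems 3.2 and 3.3 of [12]. No convergence result is quoted in the proofs. Three conditions absent from the statements in [12] are made explicit:

- the global theorem needs bounds on the trial steps;
- the local results need the GMRES residual test to be met eventually;
- the quadratic rate needs the trial steps to approach 1 fast enough.

Section 4 shows that none of these can simply be omitted.

All norms are Euclidean. We write $J$ for the Jacobian of $K$ and $g=\nabla f=J^TK$. The values of $K,J,f,g$ at $x_k$ are $K_k,J_k,f_k,g_k$. For positive sequences, $u_k\asymp v_k$ means that $u_k=O(v_k)$ and $v_k=O(u_k)$.

## 2. Algorithm NINA

The outer iteration is a backtracking search whose reference value is enlarged during the first $IN$ iterations.

**ALGORITHM 1 (NINA)**

**Data:** $x_0\in\mathbb R^n$; integers $M,IN\ge0$; $\gamma\in(0,\frac12)$, $\sigma\in(0,1)$, $rn\ge1$. Start with $k=0$.

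**Step 1.** If $g_k=0$, stop. Otherwise choose $d_k$ with $g_k^Td_k<0$.

**Step 2.** Choose an integer $m(k)\in[0,\min\{k,M\}]$ and put $W_k=\max_{0\le j\le m(k)}f_{k-j}$. If $k<IN$, multiply $W_k$ by $rn$.

**Step 3.** Choose a trial step $\tau_k>0$. Let $\alpha_k$ be the first of $\alpha=\tau_k,\sigma\tau_k,\sigma^2\tau_k,\dots$ such that

$$f(x_k+\alpha d_k)\le W_k+\gamma\alpha\, g_k^Td_k. \tag{2}$$

**Step 4.** Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

REMARK 2.1. In [12], $M$ is called $mm$, and $m(k)$ follows a particular schedule which is included in Step 2. Step 3 terminates because $W_k\ge f_k$, $g_k^Td_k<0$ and $\gamma<1$. Since $f_{k+1}<W_k$, the number $\max_{i\le k}f_i$ grows by a factor of at most $rn$ in each of the first $IN$ iterations and never grows afterwards. Thus all iterates lie in

$$\Omega_0=\{x: f(x)\le rn^{IN}f(x_0)\}. \tag{3}$$

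The directions proposed in [12] are computed as follows.

**ALGORITHM 2 (Modified GMRES)**

**Data:** $C\in(0,\frac12)$; $c_x,c_g>0$; $a>2$; $tol\ge0$.

**Step 1.** For $j=1,2,\dots$, minimize $\|K_k+J_kz\|$ over the space $\mathcal V_j=\operatorname{span}\{K_k,J_kK_k,\dots,J_k^{j-1}K_k\}$, with orthonormal Arnoldi basis $v_1,\dots,v_j$. Call the minimizer $z_k$ and put $r_k=K_k+J_kz_k$. Stop as soon as

$$\|r_k\|\le C\min\{\|K_k\|,\|K_k\|^2\} \tag{4}$$

or $h_{j+1,j}=\operatorname{dist}(J_kv_j,\mathcal V_j)\le tol$.

**Step 2.** Set $d_k=z_k$ if

$$\|z_k\|^2\le c_x\|g_k\|\quad\text{and}\quad -g_k^Tz_k\ge c_g\|g_k\|^a. \tag{5}$$

Otherwise set $d_k=-g_k$.

REMARK 2.2. If $tol=0$ and $J_k$ is nonsingular, then (4) holds on exit. Indeed, $h_{j+1,j}=0$ occurs by $j=n$ at the latest. In that case $J_k$ maps $\mathcal V_j$ onto itself, and $K_k\in\mathcal V_j$, so $r_k=0$. The local proofs in [12] use (4) for all large $k$, although $tol$ is positive there. We shall state this as a hypothesis.

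## 3. Convergence analysis

Algorithm 1 stops only at a stationary point, so we suppose that it generates an infinite sequence. For global convergence we assume that

$$0<\tau_{\min}\le\tau_k\le\tau_{\max}<\infty, \tag{6}$$

$$g_k^Td_k\le-\varphi(\|g_k\|),\qquad \|d_k\|\le\psi(\|g_k\|), \tag{7}$$

where $\varphi,\psi$ are continuous on $[0,\infty)$, $\varphi(t)>0$ for $t>0$, and $\psi(0)=0$.

Condition (6) covers the choices analysed in [12], namely a constant trial step and $\tau_k\to1$. The direction conditions of [12, Theorem 3.1] are the case $\varphi(t)=C_1t^{p_1}$, $\psi(t)=C_2t^{p_2}$ of (7), with arbitrary positive constants and exponents. Algorithm 2 satisfies (7), for any $tol$, with $\varphi(t)=\min\{c_gt^a,t^2\}$ and $\psi(t)=\max\{\sqrt{c_xt},t\}$.

For $k\ge\max\{IN,M\}$ put $U_k=\max\{f_{k-M},\dots,f_k\}$. Then $f_{k+1}<W_k\le U_k$, so $U_k$ is nonincreasing. It follows that $f_{k+1},\dots,f_{k+M+1}$ are all less than $U_k$, that is, $U_{k+M+1}<U_k$. As $f\ge0$, there is a number $L$ such that

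$$U_k\to L,\qquad U_k>L. \tag{8}$$

The following lemma describes one iteration in the limit.

**LEMMA 3.1.** *Assume (6) and (7), and let $x_k\to y$ along a subsequence. Then, along a further subsequence, $x_{k+1}$ tends to a point $y'$ such that*

$$y'=y\ \text{ if } g(y)=0,\qquad f(y')<L\ \text{ if } g(y)\ne0.$$

PROOF. By (6) and (7), $\alpha_k$ and $d_k$ are bounded along the subsequence. We may therefore suppose that $\alpha_k\to t$ and $d_k\to u$, so that $x_{k+1}\to y'=y+tu$. If $g(y)=0$, then (7) gives $u=0$.

If $g(y)\ne0$, then (7) gives $g(y)^Tu<0$, while (2), $W_k\le U_k$ and (8) give

$$f(y')\le L+\gamma t\,g(y)^Tu.$$

It remains to exclude $t=0$. In that case $\alpha_k<\tau_{\min}$ eventually, so the step $s_k=\alpha_k/\sigma$ was rejected, and $s_k\to0$. Since $W_k\ge f_k$,

$$\frac{f(x_k+s_kd_k)-f_k}{s_k}>\gamma\,g_k^Td_k.$$

By the mean value theorem the left side tends to $g(y)^Tu$. Hence $(1-\gamma)g(y)^Tu\ge0$, a contradiction. ∎

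We can now prove the main theorem.

**THEOREM 3.1.** *Let $K$ be continuously differentiable, and let Algorithm 1 generate an infinite sequence $\{x_k\}$ for which (6) and (7) hold. Then*

(a) *every limit point $\bar x$ of $\{x_k\}$ satisfies $g(\bar x)=0$;*

(b) *no limit point is a local maximum of $f$;*

(c) *a limit point which is isolated among the limit points is the limit of the whole sequence. In particular, $\{x_k\}$ converges if $\Omega_0$ is compact and contains finitely many stationary points.*

PROOF. Let $y_0=\bar x$ be a limit point. Apply Lemma 3.1 successively $M+1$ times, putting $y_{j+1}=y_j'$. Along one subsequence we then have $x_{k+j}\to y_j$ for $0\le j\le M+1$. Taking the limit of $U_{k+M+1}$ gives

$$\max\{f(y_1),\dots,f(y_{M+1})\}=L. \tag{9}$$

(a) If $g(\bar x)\ne0$, then $f(y_1)<L$. Each later $y_j$ either equals its predecessor or has $f(y_j)<L$. So all the values in (9) are less than $L$, a contradiction.

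(b) By (a) and the lemma, every $y_j$ equals $\bar x$, and so $f(\bar x)=L$ by (9). Along the subsequence, the points $x_{k+1},\dots,x_{k+M+1}$ all tend to $\bar x$, and by (8) one of them has value $U_{k+M+1}>f(\bar x)$.

(c) Let $B$ be a closed ball centred at $\bar x$ which contains no other limit point, and let $S=\{k:x_k\in B\}$. Then $S$ is infinite and $x_k\to\bar x$ along $S$. By (a), (6) and (7), also $x_{k+1}\to\bar x$ along $S$. Thus $k+1\in S$ for every large $k\in S$. Hence $S$ contains all large integers, and $x_k\to\bar x$.

Finally, if $\Omega_0$ is compact, then by (3) limit points exist and lie in $\Omega_0$. If $\Omega_0$ contains finitely many stationary points, they are isolated by (a). ∎

REMARK 3.1. Theorem 3.1 contains [12, Theorem 3.1], where $\Omega_0$ is assumed compact for all three conclusions. With $IN=0$, the proof applies unchanged to any continuously differentiable $f$ bounded below and any $\gamma\in(0,1)$, so it also proves the theorem of [6]. The limits $f_k\to L$ and $x_{k+1}-x_k\to0$, which the backward induction serves to establish, were never needed. When $\Omega_0$ is compact they now follow at once, since $f=L$ and $g=0$ at every limit point. The argument for (c) is classical; compare [10, Lemma 4.10].

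We turn to the rate of convergence. The error estimate below is the usual one for inexact Newton methods [5]. To show that the trial step is accepted, we use the known observation that a superlinear step makes the new value of $f$ negligible beside the old one (see, for example, [4]). This replaces the second-order expansion in [12].

**THEOREM 3.2.** *Let Algorithms 1 and 2 generate an infinite sequence $x_k\to x^*$, where $K(x^*)=0$, $K$ is continuously differentiable near $x^*$, and $J(x^*)$ is nonsingular. Suppose that (4) holds for all large $k$, as it does when $tol=0$. Then*

(a) *the tests (5) are passed, so that $d_k=z_k$, for all large $k$;*

(b) *if $\tau_k\to1$, then $\alpha_k=\tau_k$ for all large $k$, and $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$;*

(c) *if $\tau_k=1+O(\|K_k\|)$ and $J$ is Lipschitz near $x^*$, then $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^2)$.*

PROOF. Put $e_k=x_k-x^*$, which is nonzero because $g_k\neq0$, and

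$$q_k=K_k-J_ke_k=\int_0^1\big(J(x^*+te_k)-J_k\big)e_k\,dt=o(\|e_k\|).$$

For large $k$ the matrices $J_k$ and $J_k^{-1}$ are bounded. Hence $\|g_k\|\asymp\|K_k\|\asymp\|e_k\|$, and $r_k=O(\|e_k\|^2)$ by (4). From $J_kz_k=r_k-K_k$ we obtain

$$z_k+e_k=J_k^{-1}(r_k-q_k)=o(\|e_k\|), \tag{10}$$

$$-g_k^Tz_k=\|K_k\|^2-K_k^Tr_k=(2+o(1))f_k. \tag{11}$$

(a) By (10) and (11), $\|z_k\|^2\asymp\|g_k\|^2\asymp-g_k^Tz_k$. Since $g_k\to0$ and $a>2$, both tests in (5) eventually hold.

(b) By (10), the error at the trial point is

$$x_k+\tau_kz_k-x^*=(1-\tau_k)e_k+\tau_kJ_k^{-1}(r_k-q_k)=o(\|e_k\|). \tag{12}$$

As $f(x)=O(\|x-x^*\|^2)$ and $f_k\asymp\|e_k\|^2$, the left side of (2) at $\alpha=\tau_k$ is $o(f_k)$. By (11), the right side is at least $(1-2\gamma+o(1))f_k$. Since $\gamma<\frac12$, the trial step is eventually accepted, and (12) is then $e_{k+1}$.

(c) Now $1-\tau_k=O(\|e_k\|)$ and $q_k=O(\|e_k\|^2)$, so (12) is $O(\|e_k\|^2)$. ∎

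Part (a) says that the steepest descent alternative is eventually unused, which is the content of [12, Theorem 3.2]. Part (b) gives [12, Theorem 3.3] without second derivatives. That theorem refers in its statement to the hypotheses of the global theorem, but its proof uses the local hypotheses stated above.

REMARK 3.2. The two theorems combine as follows. Use Algorithm 2 with $tol=0$, take $\tau_k=1$, and let $J$ be locally Lipschitz. Suppose that $J$ is nonsingular at some limit point $x^*$. Theorem 3.1(a) gives $K(x^*)=0$. For $x\ne x^*$ near $x^*$, $J(x)$ is nonsingular and $K(x)\ne0$, so $g(x)\ne0$. By Theorems 3.1(c) and 3.2(c), the whole sequence converges quadratically to $x^*$.

REMARK 3.3. The two variants in [12] are also covered. The first takes $W_k=f_0+rn$ for $k<IN$, which only changes the bound in (3) to $f_0+rn$.

The second, Algorithm 1A, is intended for Hopf bifurcation points. It multiplies the step by $\sigma_1\in(0,1)$, at most $n_a$ times, when designated components of the candidate point fall below a negative threshold. In Lemma 3.1, once $\alpha_k<\sigma_1^{n_a}\tau_{\min}$, some step must have failed (2). Take $s_k$ to be the last such step. Then $s_k\le\alpha_k/(\sigma\sigma_1^{n_a})\to0$, and the proof is otherwise unchanged. Theorem 3.2 holds when the designated components of $x^*$ are positive, since (12) then shows that the extra reductions eventually cease.

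## 4. Examples

The following linear problems explain the conditions listed in Section 1. In each, the level sets are compact and $0$ is the only stationary point. We take $IN=0$.

**Problem 4.1 The trial steps.** Let $n=1$ and $K(x)=x$. Algorithm 2 gives $d_k=-x_k$, and every $\tau_k\in(0,1)$ is accepted, giving $x_{k+1}=(1-\tau_k)x_k$.

(i) Let $x_0=1$ and $\tau_k=2^{-k-1}$. The iterates converge to $\prod_k(1-\tau_k)>0$. Thus Theorem 3.1(a) fails without the lower bound in (6).

(ii) Let $M=1$ and $m(k)=1$ for $k\ge1$. Put $b_i=1+2^{-i}$, and choose trial steps, all greater than 1, which lead to $x_{2i}=b_i$ and $x_{2i+1}=-\varepsilon_i<0$. They are accepted if

$$\varepsilon_i^2\le b_i^2-2\gamma b_i(b_i+\varepsilon_i),\qquad b_{i+1}^2\le b_i^2-2\gamma\varepsilon_i(b_{i+1}+\varepsilon_i).$$

Both inequalities hold for small $\varepsilon_i$, and $1$ is then a nonstationary limit point. Thus Theorem 3.1(a) also fails without the upper bound in (6).

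(iii) Let $x_0=1$ and $\tau_k=1-1/(k+2)$. Then $x_k=1/(k+1)!$ and $x_{k+1}/x_k^2\to\infty$. Thus $\tau_k\to1$ alone does not give the quadratic rate asserted after Theorem 3.3 in [12].

**Problem 4.2 Early termination of GMRES.** Let $tol>0$, $n=2$ and $K(x)=\varepsilon Rx$, where $R$ is the rotation through a right angle and $0<\varepsilon<\min\{1,tol\}$. Take $x_0\ne0$ and $\tau_k=1$.

Since $J_kv_1$ is orthogonal to $K_k$, the first GMRES iterate is $z_k=0$, and $h_{2,1}=\varepsilon<tol$. GMRES therefore stops without satisfying (4), and the second test in (5) fails. Hence $d_k=-g_k=-\varepsilon^2x_k$ for every $k$. The unit step is accepted because $\varepsilon^2\le2(1-\gamma)$, so $x_{k+1}=(1-\varepsilon^2)x_k$. Without (4), both Theorem 3.2(a) and the superlinear rate can fail.

## 5. Conclusions

For continuously differentiable systems, under the step and direction conditions (6) and (7), the global convergence theorem for NINA follows by repeating the classical one-step Armijo argument $M+1$ times. Compactness of the level set is needed only to guarantee a limit point. At a root with nonsingular Jacobian, the local results follow from the first-order relations (10) and (11), under the conditions of Theorem 3.2.
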